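# BIAS AND ASYMPTOTIC THEORY FOR STATISTICAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that a bounded functional evaluated at the empirical distribution of an i.i.d. sample is asymptotically linear and normal, uniformly near a given population, if and only if its bias is $o(n^{-1/2})$ uniformly near that population. Here linearity is in mean square, normality is in Wasserstein distance, and the influence curve and variance may depend on $n$. No continuity or differentiability is assumed. A rate for the bias yields exponential bounds, a Bahadur representation, a Berry–Esseen bound and a bootstrap representation, with absolute constants on any sample space. We apply the results to M-estimation and to bias-reduced estimators.

**Keywords:** Bahadur representation, bias, bootstrap, convergence rate, Hoeffding decomposition, inverse theorem, M-estimators.

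## 1. Introduction

Let $\mathbf F$ be the class of all distributions on a measurable space $\mathbf X$, and let $T$ be a bounded real functional on $\mathbf F$. From i.i.d. observations $X_1,\dots,X_n$ with distribution $F$ we form the empirical distribution $F_n$ and the statistic $T(F_n)$, which is assumed measurable. For any $G\in\mathbf F$, let $G_n$ be the empirical distribution of $n$ observations from $G$, and let
$$b_n(G)=E\,T(G_n)-T(G)$$
be the bias.

Since von Mises (1947), general limit theorems for $T(F_n)$ have been derived from smoothness of $T$ (Serfling, 1980). Shao (1988) obtained exponential bounds from Lipschitz continuity in the Kolmogorov distance. From a derivative with a quadratic remainder he obtained Bahadur and bootstrap representations and the rate $n^{-1/2}\log n$ of normal approximation. In this approach the metric must be chosen to suit the functional, the conditions are only sufficient, and a small bias is a by-product.

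We show that the implication can be reversed. Suppose, for example, that
$$\sup_G|b_n(G)|=O(n^{-\alpha}),\qquad 1/2<\alpha\le1,$$
and put $l_n=1$ if $\alpha<1$ and $l_n=\log n$ if $\alpha=1$. With no further assumption, $T$ has an influence curve $\phi_F$ at every $F$, and

(1) $P(|T(F_n)-T(F)|>t)$ has a bound of the form $Ce^{-cnt^2}$;

(2) $T(F_n)-T(F)-n^{-1}\sum_i\phi_F(X_i)$ is $O(n^{-\alpha}l_n)$ in $L_2$;

(3) if $\phi_F\ne0$, the normal approximation has error $O(n^{1/2-\alpha}l_n)$; and

(4) the bootstrap statistic has the corresponding representation, with a remainder of the same order.

For $\alpha=1$ the logarithm in (2) and (3) cannot be removed. The bias need only be controlled near $F$, and a bias of order $o(n^{-1/2})$ is necessary and sufficient for locally uniform asymptotic linearity.

The closest earlier results belong to approximation theory. When $\mathbf X$ has two points, $E\,T(F_n)$ is a Bernstein polynomial, and inverse theorems recover smoothness from the rate of approximation (Berens and Lorentz, 1972). The averaged bias that appears in our bounds occurs there in an inequality of van Wickeren (1986). Ditzian (1986) treats a fixed finite dimension, and Jiao, Han and Weissman (2017) apply this theory to binomial bias correction. We work on an arbitrary sample space and bound the nonlinear part of the statistic itself.

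In statistics, exactly unbiased symmetric estimators are U-statistics (Halmos, 1946; Hoeffding, 1948). Van der Vaart (1991) and Hirano and Porter (2012) show that regular or locally asymptotically unbiased estimation forces differentiability of the parameter. This does not make a given estimator linear. Our proof uses the fact that averaging over resamples produces a polynomial functional (Buja and Stuetzle, 2016). It also uses chains of resamples, which Koltchinskii (2020) employs in the opposite direction, from smoothness to small bias.

Section 2 contains the general results. Section 3 treats the minimum of an M-estimation criterion. Section 4 treats expansions of the bias and estimators other than $T(F_n)$.

## 2. General Results

In this section and the next, $C$ and $c$ are positive absolute constants. We write $\|\cdot\|_p$ for the $L_p$ norm. Let
$$r(G,G')=\sup_{g\in\mathbf G}\Big|\int g\,d(G-G')\Big|,$$
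where $\mathbf G$ is a countable class of measurable functions into $[0,1]$ such that $E\,r(G_m,G)\le m^{-1/2}$ for all $G$ and $m$. The Kolmogorov distance is an example (Massart, 1990). So is $r\equiv0$, for which no metric is involved. By the bounded differences inequality,
$$P(r(G_m,G)>t)\le e^{2-mt^2},\qquad \|r(G_m,G)\|_p\le C(p/m)^{1/2}.\tag{2.1}$$

**Definition.** Let $\omega$ be nonnegative and nondecreasing on $(0,\infty)$, with $\omega(t)/t$ nonincreasing. The functional $T$ has *bias modulus* $\omega$ at $F$ if $|T|\le\omega(1)$ and
$$|b_m(G)|\le\omega\big(m^{-1}+r^2(G,F)\big)\quad\text{for all }G\in\mathbf F,\ m\ge1.\tag{2.2}$$

Suppose that a bounded $T$ is locally Lipschitz differentiable at $F$ in the sense of Shao (1988), with a bounded influence curve. Its remainder is then at most a multiple of $r^2(G,F)$, so by (2.1) it has a bias modulus $Kt$.

Write $\omega_k=\omega(1/k)$ and
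$$\delta_n=\frac1n\sum_{k\le n}\omega_k,\qquad D_n=\sum_{k\le n}k^{-1/2}\omega_k,\qquad \varepsilon_n=\sum_{k\ge1}\frac{\omega_k}{\max(k,n)^{1/2}}.$$
Then $\delta_n$ is nonincreasing and $\omega_n\le\delta_n\le n^{-1/2}\varepsilon_n$. If $D_\infty<\infty$, then $\varepsilon_n\to0$. For $\omega(t)=Kt^\alpha$ with $1/2<\alpha\le1$, both $\delta_n$ and $n^{-1/2}\varepsilon_n$ are of order $n^{-\alpha}l_n$.

By the triangle inequality, (2.2) gives $T$ the bias modulus $\omega^G(t)=\omega(2t+2r^2(G,F))$ at any other $G$, and
$$\omega^G_k\le2\omega_k\,[1+k\,r^2(G,F)].\tag{2.3}$$

Define
$$\phi_n(x)=n\{E[T(F_n)\mid X_1=x]-E\,T(F_n)\},\qquad \sigma_n^2=\int\phi_n^2\,dF,$$
$$R_n=T(F_n)-T(F)-n^{-1}\sum_{i=1}^n\phi_n(X_i).$$
The mean of $R_n$ is $b_n(F)$. Our basic result says that the bias controls all moments of $R_n$.

**Theorem 2.1.** If $T$ has bias modulus $\omega$ at $F$, then for all $n$ and $p\ge2$,
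$$\|R_n\|_p\le Cp\,\delta_n,\qquad \sup_x|\phi_n(x)|\le Cn\delta_n,\tag{2.4}$$
and
$$\|T(F_n)-T(F)\|_2\le CD_n\,n^{-1/2}.\tag{2.5}$$

**Remarks.** (i) If $\sup_G|b_n(G)|=O(n^{-\alpha})$ with $0<\alpha<1/2$, then (2.5) shows that the root mean squared error is also $O(n^{-\alpha})$.

(ii) It matters that the statistic is $T$ evaluated at $F_n$. For Bernoulli observations with success probability near $1/2$, the estimator $\bar X+(-1)^{\sum X_i}$ has exponentially small bias and is inconsistent.

(iii) Condition (2.2) includes discrete $G$. The results on normality below do not cover the sample median, which is asymptotically normal at a smooth $F$ but not uniformly near it.

The proof uses a lemma. Write the Hoeffding decomposition of a function $U$ of $X=(X_1,\dots,X_n)$ as $U=\sum_AU_A$, where $A\subset\{1,\dots,n\}$. Put $U_{(k)}=\sum_{|A|=k}U_A$ and $\widetilde U=\sum_{k\ge2}U_{(k)}$.

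**Lemma 2.1.** Let $I$ take finitely many values and be independent of $X$. Let $h_I(X)$ be bounded and depend only on the $X_i$ with $i\in S=S(I)$, where $P(A\subset S)\le\rho^{|A|}$ for all $A$. Put $U=E_Ih_I$ and $H=(E_Ih_I^2)^{1/2}$. Then

(i) $\sum_A\rho^{-|A|}EU_A^2\le EH^2$;

(ii) $\|\widetilde U\|_p\le13\,p\rho\,\|H\|_p$ if $p\ge2$ and $p\rho\le1/25$.

Ritzwoller and Syrgkanis (2026) prove a bound similar to (ii), with a further factor $p$, for U-statistics with subexponential kernels. We use Bourgain's symmetrization (O'Donnell, 2014, Chapter 10).

**Proof.** We have $U_A=E_I[1_{\{A\subset S\}}(h_I)_A]$, so $U_A^2\le\rho^{|A|}E_I(h_I)_A^2$. Part (i) follows by orthogonality.

For (ii), let $X'$ be an independent copy of $X$, and let $e_1,\dots,e_n$ be independent random signs. Set $X_i^e=X_i$ if $e_i=1$ and $X^e_i=X_i'$ otherwise. For fixed $X,X'$, write $U(X^e)=\sum_Af_A\prod_{i\in A}e_i$. Part (i), applied to the signs, gives
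$$\sum_A\rho^{-|A|}f_A^2\le E_eH^2(X^e).$$

Bonami's inequality states that $\|\sum_A a_A\prod_{i\in A}e_i\|_p^2\le\sum_A(p-1)^{|A|}|a_A|^2$. It extends to complex $a_A$ by separating real and imaginary parts. Together with Jensen's inequality, it shows that
$$Y(z)=\sum_Az^{|A|}f_A\prod_{i\in A}e_i$$
satisfies $\|Y(z)\|_p\le\|H\|_p$ for complex $|z|\le(p\rho)^{-1/2}$.

Let $\lambda=(1+z)/2$. For $z\in[-1,1]$, $Y(z)$ is the mean of $U$ when each $X_i^e$ is independently kept with probability $\lambda$ and otherwise replaced by $X_i^{-e}$. Since $X^{-e}$ is an independent copy of $X^e$,
$$E[Y(z)\mid X^e]=\sum_k\lambda^kU_{(k)}(X^e).$$
Both sides are polynomials, so this holds for all $z$. Hence $\|\sum_k\lambda^kU_{(k)}\|_p\le\|H\|_p$ on the circle $|\lambda|=a$, where $a=\frac25(p\rho)^{-1/2}\ge2$. Cauchy's formula gives $\|U_{(k)}\|_p\le a^{-k}\|H\|_p$. Sum over $k\ge2$. □

**Proof of Theorem 2.1.** The case $n=1$ is trivial. For a functional $g$, let $B_mg(G)=E\,g(G_m)$. Let $M$ be the largest power of 2 not exceeding $n/2$, and let $m$ range over $1,2,4,\dots,M$ and $n$. Put
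$$g_1=T,\qquad g_m=T-B_{m/2}T\quad(2\le m\le M),\qquad g_n=T-B_MT.$$
Telescoping gives
$$T=g_n+\sum_{m\le M}B_MB_{M/2}\cdots B_m\,g_m.\tag{2.6}$$
By the definition of a bias modulus, $|g_m(G)|\le4\omega_m[1+mr^2(G,F)]$.

Starting from $F^{(n)}=F_n$, draw resamples of sizes $M,M/2,\dots,m$, each from the empirical distribution of the preceding one. Call the last empirical distribution $F^{(m)}$. It is the empirical distribution of $X_{I_1},\dots,X_{I_m}$, where $I$ is independent of $X$. With $h_I=g_m(F^{(m)})$, (2.6) becomes
$$T(F_n)=\sum_mU^m,\qquad U^m=E_Ih_I.\tag{2.7}$$

The set $S=\{I_1,\dots,I_m\}$ has at most $m$ elements, and its law is invariant under permutations of $\{1,\dots,n\}$. So Lemma 2.1 applies with $\rho=m/n$. Applying (2.1) at each resampling step and summing a geometric series gives $E_Ir^4(F^{(m)},F_n)\le Cm^{-2}$. Thus the corresponding $H=H_m$ satisfies
$$H_m\le C\omega_m[1+mr^2(F_n,F)],\qquad \|H_m\|_p\le C\omega_m(1+p\rho).\tag{2.8}$$

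Let $N_i$ be the multiplicity of $i$ in $I$. Changing $X_i$ moves $F^{(m)}$ by at most $N_i/m$, and leaves $h_I$ unchanged if $i\notin S$. Therefore
$$\sup_x|U^m_{\{i\}}(x)|\le C\omega_m\,E\Big[1_{\{i\in S\}}\big(1+mr^2(F^{(m)},F)+N_i^2/m\big)\Big]\le C\rho\,\omega_m.\tag{2.9}$$
For the last step, note that the expectation does not depend on $i$. Average over $i$, using $|S|\le m$ and $\sum N_i^2\le m^2$.

We claim that $\|\widetilde U^m\|_p\le Cp\rho\,\omega_m$. If $p\rho\le1/25$, this follows from Lemma 2.1(ii) and (2.8). Otherwise $\|U^m-EU^m\|_p\le2\|H_m\|_p\le Cp\rho\,\omega_m$. Also, Bernstein's inequality, Lemma 2.1(i) and (2.9) give
$$\|U^m_{(1)}\|_p\le C[(p\rho)^{1/2}+p\rho]\,\omega_m\le Cp\rho\,\omega_m.$$
This proves the claim.

Since $\omega_k$ is nonincreasing, $\sum_mm\omega_m\le3n\delta_n$ and $\sum_mm^{1/2}\omega_m\le3D_n$. Now (2.4) follows from $R_n=b_n(F)+\sum_m\widetilde U^m$ and $\phi_n=n\sum_mU^m_{\{1\}}$. Finally, Lemma 2.1(i) gives $\|U^m-EU^m\|_2\le C\rho^{1/2}\omega_m$, which yields (2.5). □

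We turn to deviation probabilities.

**Theorem 2.2.** (i) Let $T$ be any functional, $\mathbf N$ an $r$-ball, $m\le n$ and $t>0$. Suppose that $P(|T(G_m)-T(G)|>t)\le1/8$ for all $G\in\mathbf N$, and that $P(|T(F_n)-T(F)|>t)\le1/8$. Then
$$P(|T(F_n)-T(F)|>3t)\le e^{-\lfloor n/m\rfloor/2}+8P(F_n\notin\mathbf N).$$

(ii) If $T$ has bias modulus $\omega$ at $F$, then for all $t>0$,
$$P(|T(F_n)-T(F)|>t)\le C\exp(-cnt^2/D_n^2).$$

**Proof.** Part (i) is a form of the median-of-means argument. We may assume $P(F_n\notin\mathbf N)\le1/8$. Let $V$ be the conditional probability, given $X$, that the value of $T$ at a resample of size $m$ differs from $T(F)$ by more than $2t$. Then $EV\le3/8$. On the other hand, $V\ge7/8$ if $F_n\in\mathbf N$ and $|T(F_n)-T(F)|>3t$. Since $V$ is a V-statistic of degree $m$ with kernel in $[0,1]$, Hoeffding (1963, Section 5) gives $P(V-EV\ge1/2)\le e^{-\lfloor n/m\rfloor/2}$.

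For (ii), take $\mathbf N=\{G:r^2(G,F)\le1/m\}$. By (2.3), (2.5) and Chebyshev's inequality, (i) applies with $t=CD_nm^{-1/2}$. With (2.1) we get
$$P(|T(F_n)-T(F)|>CD_nm^{-1/2})\le Ce^{-cn/m},\qquad 1\le m\le n.$$
Since $|T(F_n)-T(F)|\le2D_n$, this implies (ii). □

The next result produces an influence curve that does not depend on $n$, and gives the rate of normal approximation. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.3.** Let $T$ have bias modulus $\omega$ at $F$.

(i) *Bahadur representation.* If $D_\infty<\infty$, there is a $\phi_F\in L_2(F)$ with mean zero and $\|\phi_n-\phi_F\|_2\le C\varepsilon_n$. The remainder
$$T(F_n)-T(F)-n^{-1}\sum_{i=1}^n\phi_F(X_i)$$
has $L_2$ norm at most $Cn^{-1/2}\varepsilon_n$ and is $O(n^{-1/2}\varepsilon_n\log n)$ a.s. Moreover, if $G\ll F$ and $\int(dG/dF-1)^2dF\le1/n$, then
$$\Big|T(G)-T(F)-\int\phi_F\,dG\Big|\le Cn^{-1/2}\varepsilon_n.\tag{2.10}$$

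(ii) *Convergence rate.* If $\sigma_n>0$, then
$$\sup_x\big|P(n^{1/2}[T(F_n)-T(F)]/\sigma_n\le x)-\Phi(x)\big|\le Cn^{1/2}\delta_n/\sigma_n.$$
If $D_\infty<\infty$ and $\sigma=\|\phi_F\|_2>0$, the statistic standardized by $\sigma$ satisfies the bound $C\varepsilon_n/\sigma$.

**Remark.** By (2.10), $T$ is Fréchet differentiable at $F$ for the $\chi^2$ distance. Thus differentiability is a conclusion here. In particular, $T(F_n)$ is efficient in the nonparametric model.

**Proof.** (i) Let $dG=(1+u)dF$ with $\int u^2dF\le1/n$. Then $r(G,F)\le n^{-1/2}$, so $|b_n(G)|\le2\omega_n$. The mean of $R_n$ under $G$ is $T(G)+b_n(G)-T(F)-\int\phi_nu\,dF$. By the Cauchy–Schwarz inequality, its absolute value is at most $(1+1/n)^{n/2}\|R_n\|_2$. Hence
$$\Big|T(G)-T(F)-\int\phi_nu\,dF\Big|\le C\delta_n.\tag{2.11}$$

For $n\le n'\le2n$, let $\psi=\phi_n-\phi_{n'}$. If $\psi\ne0$, apply (2.11) at both $n$ and $n'$ with
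$$u=\psi/\max\{\sup|\psi|,\ (2n)^{1/2}\|\psi\|_2\}.$$
By (2.4), this gives $\|\psi\|_2^2\le C\delta_n\max\{n\delta_n,\ n^{1/2}\|\psi\|_2\}$. Thus, whether or not $D_\infty$ is finite,
$$\|\phi_n-\phi_{n'}\|_2\le Cn^{1/2}\delta_n,\qquad n\le n'\le2n.\tag{2.12}$$
Since $\sum_{j\ge0}(2^jn)^{1/2}\delta_{2^jn}\le C\varepsilon_n$, the limit $\phi_F$ exists and has the stated distance from $\phi_n$. The $L_2$ bound and (2.10) follow from (2.4) and (2.11).

For the almost sure bound, let $N=2^j\le n<2N$. Both $R_n$ and, by Bernstein's inequality, $n^{-1}\sum_i(\phi_n-\phi_N)(X_i)$ have $L_p$ norm at most $Cp\delta_N$. Taking $p=2\log n$ and using the Borel–Cantelli lemma, we see that both are $O(\delta_N\log n)$ a.s. Kolmogorov's inequality gives
$$P\Big(\max_{n<2N}\Big|\sum_{i\le n}(\phi_N-\phi_F)(X_i)\Big|>jN^{1/2}\varepsilon_N\Big)\le Cj^{-2}.$$
These probabilities are summable and $\varepsilon_N\le2\varepsilon_n$, which proves (i).

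(ii) Let $E_i$ denote integration over $X_i$. Define a norm by
$$\|\Delta\|_*^2=E\Delta^2+\sum_iE(\Delta-E_i\Delta)^2=\sum_A(1+|A|)E\Delta_A^2.$$
Let $W=\sum_i\xi(X_i)$ have mean 0 and variance 1. Theorem 2.1 of Chen and Shao (2007) gives
$$\sup_x|P(W+\Delta\le x)-\Phi(x)|\le6.1\,nE|\xi(X_1)|^3+E|W\Delta|+\sum_iE|\xi(X_i)(\Delta-E_i\Delta)|.\tag{2.13}$$
The last two terms total at most $2\|\Delta\|_*$. Take $\xi=\phi_n/(n^{1/2}\sigma_n)$. By (2.4), the first term is at most $Cn^{1/2}\delta_n/\sigma_n$.

By (2.7), $R_n$ lies between $R'-V$ and $R'+V$, where
$$R'=\sum_{m\le M}\widetilde U^m-U^n_{(1)},\qquad V=C\omega_n[1+nr^2(F_n,F)].$$
For $\rho\le1/2$ and $k\ge2$ we have $(1+k)\rho^k\le3\rho^2$. So Lemma 2.1(i) and (2.8) give $\|R'\|_*\le C\delta_n$. Changing one observation changes $nr^2(F_n,F)$ by at most $2r(F_n,F)+1/n$, so $\|V\|_*\le C\omega_n$. Apply (2.13) with $\Delta=n^{1/2}(R'\pm V)/\sigma_n$. The last assertion follows from $|\sigma_n-\sigma|\le C\varepsilon_n$. □

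Let $F_n^*$ be the empirical distribution of a bootstrap sample $X_1^*,\dots,X_n^*$, and let $P_*$ denote probability given $X$. Put
$$\kappa_n=\sup_x\big|P_*(T(F_n^*)-T(F_n)\le x)-P(T(F_n)-T(F)\le x)\big|.$$

**Theorem 2.4.** If $T$ has bias modulus $\omega$ at $F$, then
$$\Big\|T(F_n^*)-T(F_n)-n^{-1}\sum_{i=1}^n[\phi_n(X_i^*)-\phi_n(X_i)]\Big\|_2\le C\delta_n,\tag{2.14}$$
and $E\kappa_n\le Cn^{1/2}\delta_n/\sigma_n$ when $\sigma_n>0$. If $D_\infty<\infty$, both statements hold with $\phi_F,\ \sigma,\ n^{-1/2}\varepsilon_n$ in place of $\phi_n,\ \sigma_n,\ \delta_n$. If $\omega(t)=Kt^\alpha$ with $1/2<\alpha\le1$, and $\sigma>0$, then $\kappa_n\to0$ a.s.

**Proof.** Let $\hat\phi_n,\hat\sigma_n,\hat\delta_n$ be the quantities $\phi_n,\sigma_n,\delta_n$ for the population $F_n$. By (2.1) and (2.3), $\|\hat\delta_n\|_2\le C\delta_n$. The main step is to prove
$$n^{-1}\sum_iE[\hat\phi_n(X_i)-\phi_n(X_i)]^2\le Cn\delta_n^2.\tag{2.15}$$

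Write $X_j^*=X_{J_j}$, with independent uniform indices $J_j$. For a function $Y$ of $(X,J)$, put
$$v_i(Y)=E_J\Big[Y\sum_j(n1_{\{J_j=i\}}-1)\Big],\qquad w_i(Y)=n\{E[Y\mid X_i]-EY\},$$
and define a seminorm by $\nu^2(Y)=n^{-1}\sum_iE[v_i(Y)-w_i(Y)]^2$. We claim that if $Y$ is a function of $(X_j^*)_{j\in S}$, for a fixed set $S$ of size $s\ge1$, then
$$\nu(Y)\le4s\,n^{-1/2}\|Y\|_2.\tag{2.16}$$

Put $\rho=s/n$ and $N_i=\#\{j\in S:J_j=i\}$. Let $Y=\sum_A Y_A$ be the Hoeffding decomposition in $X$ for fixed $J$. Then $Y_A=0$ outside the event $\Omega_A=\{N_i\ge1\text{ for all }i\in A\}$. The $A$-component of $v_i-w_i$ is $nE_J[Y_Ad_{i,A}]$, where
$$d_{i,A}=N_i-\rho-1_{\{A=\{i\}\}}.$$
For $A=\emptyset$ these components vanish, because they are equal by symmetry and sum to zero over $i$. For $A\ne\emptyset$, duality and the Cauchy–Schwarz inequality give
$$\sum_i(E_J[Y_Ad_{i,A}])^2\le\gamma_A\,E_JY_A^2,\qquad \gamma_A=\sup_{\sum a_i^2=1}E\Big[1_{\Omega_A}\Big(\sum_ia_id_{i,A}\Big)^2\Big].$$
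So (2.16) follows if $\gamma_A\le16\rho^2$.

Since $\mathrm{Var}(\sum a_iN_i)\le\rho$, we always have $\gamma_A\le4$. This settles the case $\rho>1/2$. Let $\rho\le1/2$ and $k=|A|$. We may assume $k\le s$, since otherwise $\Omega_A$ is empty. Use $1_{\Omega_A}\le\prod_{i\in A}N_i$ and the identity
$$E\Big[f(N)\prod_{i\in A}N_i\Big]=\frac{s(s-1)\cdots(s-k+1)}{n^k}\,Ef(N'+1_A),$$
where $N'$ is multinomial with $s-k$ trials. The variable $\sum a_i(N_i'-\rho)$ has variance at most $\rho$, and its mean is at most $kn^{-1/2}$ in absolute value. Hence $\gamma_A\le\rho(\rho+1/n)\le2\rho^2$ for $k=1$, and $\gamma_A\le\rho^k(1+4k)\le9\rho^2$ for $k\ge2$. This proves (2.16).

Apply (2.7) to the sample $X^*$, and (2.16) to each $h_I(X^*)$. By (2.1) and (2.8),
$$\nu(T(F_n^*))\le\sum_m4mn^{-1/2}\|H_m(X^*)\|_2\le Cn^{1/2}\delta_n.$$
For $Y=T(F_n^*)$ we have $v_i(Y)=\hat\phi_n(X_i)$. Since $E_JY=T(F_n)+b_n(F_n)$, we also have
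$$n^{-1}\sum_iE[w_i(Y)-\phi_n(X_i)]^2\le nE\,b_n^2(F_n)\le Cn\omega_n^2.$$
This proves (2.15).

By Theorem 2.1 at $F_n$, the difference $T(F_n^*)-T(F_n)-n^{-1}\sum\hat\phi_n(X_i^*)$ has $L_2$ norm at most $C\delta_n$. Its linear term differs from that in (2.14) by a centred bootstrap average of $\hat\phi_n-\phi_n$. By (2.15), this average has $L_2$ norm at most $C\delta_n$, and (2.14) follows.

Next, by (2.4),
$$E\Big|\Big(\int\phi_n^2dF_n\Big)^{1/2}-\sigma_n\Big|\le\sigma_n^{-1}E\Big|\int\phi_n^2\,d(F_n-F)\Big|\le n^{-1/2}\sup|\phi_n|\le Cn^{1/2}\delta_n.$$
With (2.15), this gives $E|\hat\sigma_n-\sigma_n|\le Cn^{1/2}\delta_n$. Theorem 2.3(ii) at $F$ and at $F_n$ gives
$$\kappa_n\le C\{n^{1/2}(\delta_n+\hat\delta_n)+|\hat\sigma_n-\sigma_n|\}/\sigma_n,\tag{2.17}$$
an inequality which is trivial when $\hat\sigma_n<\sigma_n/2$. Take expectations. The versions with $\phi_F$ follow from $\|\phi_n-\phi_F\|_2\le C\varepsilon_n$.

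Finally, let $\omega(t)=Kt^\alpha$. Then $\omega_k^G\le2\omega_k+2Kr^{2\alpha}(G,F)$, and $n^{1/2}r^{2\alpha}(F_n,F)\to0$ a.s. by (2.1). Hence $n^{1/2}\hat\delta_n\to0$ a.s. Write $\sigma_m(G)$ for $\sigma_m$ at the population $G$. For fixed $m$, summing (2.12) at $F_n$ gives
$$|\hat\sigma_n-\sigma_m(F_n)|\le C\varepsilon_m+o(1)\quad a.s.$$
Also $\sigma_m^2(F_n)$ is a V-statistic with a bounded kernel, so it tends to $\sigma_m^2$ a.s. Letting $m\to\infty$ gives $\hat\sigma_n\to\sigma$ a.s. Now use (2.17). □

We can now characterize asymptotic linearity and normality. A statement holds *uniformly near* $F$ if it holds uniformly on $\{G:r(G,F)\le\eta\}$ for some $\eta>0$. For $r\equiv0$ this means uniformly on $\mathbf F$. Put $Z_{n,G}=n^{1/2}[T(G_n)-T(G)]$.

**Theorem 2.5.** For bounded $T$, the following statements, each holding uniformly near $F$, are equivalent.

(a) $n^{1/2}b_n(G)\to0$.

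(b) $\|Z_{n,G}-n^{1/2}\int\psi_{n,G}\,dG_n\|_2\to0$ for some functions $\psi_{n,G}$ with $\int\psi_{n,G}\,dG=0$.

(c) The $L_1$-Wasserstein distance between the law of $Z_{n,G}$ and $N(0,v_{n,G})$ tends to 0 for some $v_{n,G}\ge0$.

For $1/2<\alpha<1$, they remain equivalent when "tends to 0" is replaced by "is $O(n^{1/2-\alpha})$". If $Z_{n,G}=O_p(1)$ uniformly near $F$, then (a)–(c) are also equivalent to (c) with the Lévy distance.

**Proof.** Taking expectations shows that each of (b) and (c) implies (a), with the same rate.

Assume (a) on the ball of radius $\eta$, and let $\beta_m$ be the supremum of $|b_m|$ on that ball. At every $G$ within $\eta/2$ of $F$, the functional has the bias modulus
$$\omega(t)=\sup_m\beta_m\min(1,mt)+(1+8\eta^{-2})\,t\sup|T|.$$
Indeed, the first term bounds the bias inside the ball and the second bounds it outside. Now $\beta_m=o(m^{-1/2})$ gives $\omega(t)=o(t^{1/2})$ as $t\to0$, and so $\delta_n=o(n^{-1/2})$. Likewise, $\beta_m=O(m^{-\alpha})$ gives $\delta_n=O(n^{-\alpha})$. Theorem 2.1 yields (b).

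The Wasserstein distance from $n^{-1/2}\sum\phi_n(X_i)$ to $N(0,\sigma_n^2)$ is at most $n^{-1/2}E|\phi_n|^3/\sigma_n^2$ when $\sigma_n>0$ (Goldstein, 2010). By (2.4) this is at most $Cn^{1/2}\delta_n$, and (c) follows.

For the last assertion, note first that (c) implies its Lévy version. Conversely, suppose that $Z_{n,G}=O_p(1)$ uniformly on the ball of radius $\eta$. Theorem 2.2(i) gives a constant $K$ such that, for $G$ within $\eta/2$ of $F$ and $1\le m\le n$,
$$P\big(|Z_{n,G}|>K(n/m)^{1/2}\big)\le e^{-\lfloor n/m\rfloor/2}+8e^{2-n\eta^2/4}.$$
Since $T$ is bounded, $EZ_{n,G}^2$ is uniformly bounded. Under the Lévy version of (c), every weak limit of these variables as $n\to\infty$ is centred normal. Uniform integrability gives (a). □

Bias of order $n^{-1/2}$ is not enough: the absolute value of a mean has such a bias, and its limit is half-normal when the mean is zero. The next result shows that the logarithm for bias of order $n^{-1}$ is also unavoidable.

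**Theorem 2.6.** On a space of four points there are a bounded $T$ with $\sup_G|b_n(G)|=O(n^{-1})$ and a distribution $F$ with $\sigma=1$ such that $\|R_n\|_2\sim2n^{-1}\log n$. For large $n$, the Kolmogorov distance from the law of $Z_{n,F}$ to every centred normal law is at least $cn^{-1/2}\log n$.

**Proof.** Let $\mathbf X=\{-1,1\}^2$, and let $z=(z_1,z_2)$ be the mean of $G$. Put
$$q(z)=z_1^2-z_2^2,\qquad f(z)=q(z)\log|z|^2,\qquad T(G)=z_1-f(z),$$
with $f(0)=0$. This $f$ is the classical example of a function with bounded Laplacian and unbounded second derivatives.

Fix $G$ and let $a=\max(|z|,n^{-1/2})$. Then $f(\cdot)=a^2f(\cdot/a)+q(\cdot)\log a^2$. The bias of $q$ is $-q(z)/n$, so the second term has bias at most $a^2|\log a^2|/n\le C/n$.

If $a=n^{-1/2}$, the first term has bias at most $C/n$, because $E|f(\bar X/a)|$ and $|f(z/a)|$ are bounded. If $a=|z|$, the same bound follows from
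$$|f(u+v)-f(u)-\nabla f(u)\cdot v|\le C(|v|^2+|v|^3),\qquad |u|=1,$$
with $u=z/a$ and $v=(\bar X-z)/a$.

Now let $F$ be uniform and $Y=n^{1/2}\bar X$. Then
$$Z_{n,F}=Y_1+n^{-1/2}[q(Y)\log n-f(Y)].$$
The statistic $q(Y)$ has only second-order Hoeffding components, $Eq^2(Y)\to4$, and $\|f(Y)\|_2$ is bounded. This gives the assertions about $\sigma$ and $R_n$.

The function $g=\Phi-1/2$ has total variation 1, and has mean zero under every symmetric law. By Taylor's formula,
$$Eg(Z_{n,F})=n^{-1/2}\log n\,\{E[\Phi'(Y_1)q(Y)]+o(1)\}.$$
The expectation in braces tends to $-1/(4\pi^{1/2})$, which proves the last assertion. □

## 3. M-estimators

The bias can sometimes be bounded directly when no derivative is available. Let $\Theta$ be a nonempty closed convex subset of a separable Hilbert space, and let $\ell(x,t)\in[0,1]$ be measurable in $x$. Consider the minimum of the M-estimation criterion,
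$$T(G)=\min_{t\in\Theta}\int\ell(x,t)\,dG(x).$$
Assume that $\ell(x,\cdot)$ is $L$-Lipschitz and $\lambda$-strongly convex for each $x$. The minimizer $t_G$ then exists and is unique. The loss need not be differentiable, and $t_G$ may lie on the boundary. The empirical criterion need not even converge uniformly (Shalev-Shwartz, Shamir, Srebro and Sridharan, 2010).

**Theorem 3.1.** Under these assumptions, $\phi_F=\ell(\cdot,t_F)-T(F)$. If $\sigma>0$ and $n\ge2$, then
$$\sup_x\big|P(Z_{n,F}/\sigma\le x)-\Phi(x)\big|+E\kappa_n\le C(1+L^2/\lambda)\frac{\log n}{\sigma n^{1/2}},$$
and $\kappa_n\to0$ a.s.

**Proof.** We bound the bias by the stability argument of Bousquet and Elisseeff (2002). Let $\hat t$ be the minimizer for a sample from $G$. Let $\hat t'$ be the minimizer after $X_1$ is replaced by an independent copy. Adding the two strong convexity inequalities gives $\lambda|\hat t-\hat t'|^2\le2L|\hat t-\hat t'|/n$. Hence
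$$E\,T(G_n)\le T(G)\le E\ell(X_1,\hat t')\le E\ell(X_1,\hat t)+\frac{2L^2}{\lambda n}=E\,T(G_n)+\frac{2L^2}{\lambda n}.$$
So $T$ has the bias modulus $(1+2L^2/\lambda)t$ with $r\equiv0$, and Theorems 2.3 and 2.4 apply. Finally, $n^{-1}\sum\ell(X_i,t_F)-T(F_n)$ is nonnegative with mean $O(n^{-1})$. This identifies $\phi_F$. □

The last step of the proof already gives asymptotic normality. The general theory adds the rates, which do not depend on the dimension, and the results for the bootstrap.

## 4. Bias-reduced estimators

In this section $r\equiv0$. Constants may depend on those in the hypotheses, but not on $F$ or $n$.

For a bounded symmetric kernel $h$ of degree $d$, let $\theta_h(G)=\int h\,dG^d$. Draw $I_1,\dots,I_d$ independently and uniformly from $\{1,\dots,N\}$, and let $\iota(j)$ be the least $i$ with $I_i=I_j$. Define $B_Nh$ as the symmetrization of $Eh(x_{\iota(1)},\dots,x_{\iota(d)})$. Then $B_N\theta_h=\theta_{B_Nh}$, and for $n\ge d$, $\theta_h(F_n)$ is the U-statistic with kernel $B_nh$. Since a tie has probability at most $d^2/(2N)$,
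$$\sup|B_Nh|\le\sup|h|,\qquad \sup|B_Nh-h|\le(d^2/N)\sup|h|.\tag{4.1}$$

The generalized jackknife (Schucany, Gray and Owen, 1971) rests on an expansion of the bias in powers of $1/n$. Such an expansion is usually derived from an expansion of the statistic. We prove a converse. Write the $l$th Hoeffding component of $T(F_n)$ as a U-statistic with a completely degenerate kernel $\phi_{l,n}$, so that $\phi_{1,n}=\phi_n$.

**Theorem 4.1.** Let $T$ be bounded, and let $k<s<k+1$ for an integer $k\ge1$. Suppose that, for some functionals $a_1,\dots,a_q$ and all $n\ge1$,
$$\sup_G\Big|b_n(G)-\sum_{j=1}^qa_j(G)n^{-j}\Big|\le Kn^{-s/2}.\tag{4.2}$$
Then the following hold uniformly in $F$.

(i) For $l\le k$, the kernels $\phi_{l,n}$ are bounded and convergent in $L_2(F^l)$. The sum of all components of order greater than $k$ is $O(n^{-s/2})$ in $L_2$.

(ii) If $s>2$, the remainder in Theorem 2.3(i) is $O(n^{-1})$ in $L_2$. If also $\sigma>0$, the error of normal approximation is $O(n^{-1/2}/\sigma)$.

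**Proof.** Choose $c_1,\dots,c_{q+1}$ with $\sum_i c_i=1$ and $\sum_i c_ii^{-j}=0$ for $1\le j\le q$. Put $\Lambda=\sum|c_i|$. Fix $\tau>0$ with $2\tau<\min(s-k,\,k+1-s)$, and an integer $L\ge2$ with $L^\tau\ge\Lambda$. Let
$$Q_j=\sum_ic_iB_{iL^j},\qquad d_j=(q+1)L^j,\qquad g_0=T,\qquad g_j=T-Q_{j-1}T.$$
By (4.2), $\sup|g_j|\le CL^{-js/2}$. For large $n$, let $J$ be the largest integer with $d_J\le n/2$. As in (2.6),
$$T=g_{J+1}+\sum_{j=0}^JQ_J\cdots Q_j\,g_j.$$

The functional $Q_jg_j$ has a kernel of degree $d_j$ bounded by $CL^{-js/2}$. By (4.1), applying $Q_i$ multiplies this bound by at most $\min(\Lambda,\ 1+\Lambda d_j^2L^{-i})$. The factors with $i>2j$ have a bounded product. So $T(F_n)$ equals a term bounded by $Cn^{-s/2}$ plus a sum of U-statistics of degrees $d_j$, whose kernels satisfy
$$\sup|h_{j,n}|\le CL^{-js/2+\tau\min(j,\,J-j)}.\tag{4.3}$$
By (4.1) again, $h_{j,n}$ converges uniformly as $n\to\infty$, for each fixed $j$.

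By Lemma 2.1(i), the components of order greater than $k$ have total norm at most
$$Cn^{-s/2}+C\sum_{j\le J}L^{-(J-j)(k+1)/2}L^{-js/2+\tau(J-j)}=O(n^{-s/2}).$$

A U-statistic of degree $d$ with kernel $h$ contributes to $\phi_{l,n}$ a term of norm at most $\binom dl^{1/2}\sup|h|$. For $l\le k$, the contribution of $g_{J+1}$ is therefore $O(n^{(l-s)/2})$, which tends to zero. That of $h_{j,n}$ is at most $CL^{j(l-s+2\tau)/2}$, which is summable in $j$. Dominated convergence proves (i).

Let $s>2$. Using (4.2) for $n=1,\dots,q$ shows that the $a_j$ are bounded, so $\sup|b_n|\le C/n$. By (4.3), $\sum_jd_j\sup|h_{j,n}|\le C$. Hence $\sup|\phi_n|\le C$. By Lemma 2.1(i), the nonlinear parts of the U-statistics have total $\|\cdot\|_*$ norm at most $C/n$. Also $\sup|g_{J+1}|\le C/n$, so $\|R_n\|_2\le C/n$. Thus (2.11), (2.12) and the application of (2.13) hold with $C/n$ in place of $\delta_n$. This proves (ii). □

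So far the hypothesis has concerned $T(F_n)$ itself. Our last result requires only that *some* bounded estimator have small bias.

**Theorem 4.2.** Suppose that there are statistics $S_n=S_n(X_1,\dots,X_n)$ and a $\gamma>0$ with
$$|S_n|\le K,\qquad \sup_G|E_GS_n-T(G)|\le Kn^{-\gamma}\quad\text{for all }n.$$
Then $\sup_G|b_n(G)|=O(n^{-\alpha})$ for every $\alpha\in(0,1]$ with $\alpha<\gamma/2$. In particular, if $\gamma>1$, then conclusions (1)–(4) of Section 1 hold for some $\alpha>1/2$, and $T(F_n)$ is efficient at every $F$. This conclusion can fail for $\gamma=1$.

**Proof.** Write $T=ES_1+\sum_{j\ge1}\theta_j$, where $\theta_j(G)=E_GS_{2^j}-E_GS_{2^{j-1}}$. Then $\sup|\theta_j|\le C2^{-j\gamma}$, and $\theta_j$ has a kernel of degree $2^j$ bounded by $2K$.

Let $\mathcal D=B_n-\mathrm{Id}$. For $t\ge0$, the operator $e^{t\mathcal D}=e^{-t}\sum_it^iB_n^i/i!$ does not increase the supremum norm. Fix $G$ and put $u(t)=e^{t\mathcal D}\theta_j(G)$. By (4.1),
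$$|u|\le C2^{-j\gamma},\qquad |u^{(k)}|\le2K(4^j/n)^k.$$
The Landau–Kolmogorov inequality on $[0,\infty)$ states that $|u'(0)|\le C_k\sup|u|^{1-1/k}\sup|u^{(k)}|^{1/k}$. Combining it with $|\mathcal D\theta_j|\le2\sup|\theta_j|$, we get
$$|\mathcal D\theta_j(G)|\le C2^{-j\gamma(1-1/k)}\min(1,4^j/n)\le C2^{-j\gamma(1-1/k)}4^{j\alpha}n^{-\alpha}.$$
Choose $k$ with $\gamma(1-1/k)>2\alpha$ and sum over $j$. Since $\mathcal D$ annihilates the linear functional $ES_1$, this proves the bound on $b_n$.

For $\gamma=1$, let $\mathbf X=\mathbf R$ and $T=\tau^{1/2}$, where $\tau(G)=\sum_xG\{x\}^2$. For $n\ge2$, let $\hat\tau$ be the proportion of tied pairs in the sample, and let $S_n=\hat\tau^{1/2}$. Put $S_1=0$. The variance formula for U-statistics gives
$$\mathrm{Var}\,\hat\tau\le4\tau^{3/2}/n+4\tau/n^2.$$
If $\tau\ge n^{-2}$, then
$$0\le\tau^{1/2}-ES_n=\frac{E(\hat\tau^{1/2}-\tau^{1/2})^2}{2\tau^{1/2}}\le\frac{\mathrm{Var}\,\hat\tau}{2\tau^{3/2}}\le\frac4n.$$
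If $\tau<n^{-2}$, then $0\le ES_n\le\tau^{1/2}<1/n$. So the hypothesis holds with $\gamma=1$. But $n^{1/2}[T(F_n)-T(F)]=1$ a.s. for every continuous $F$. □
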